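# Sharp Restart Thresholds for Minimum Age of Information with Non-uniform Status Packet Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitoring system is studied in which $K$ devices share $M$ noisy channels and each status update consists of several packets. Zhou and Saad proved that the decision to drop a partly sent update is threshold-based in the age of that update, but did not determine the threshold. Here the threshold is located, for updates generated at will, uncapped ages, and the average sum-age criterion. Suppose that a device has receiver age $r$ and that $D$ of its $L$ packets remain. For all $K$ and $M$, with the states of the other devices fixed, its threshold is $(1-D/L)r+O(1)$. In every state, the sampling decision of a scheduled device agrees with that of a weighted completion time problem, outside a band of constant width. For one channel, the threshold is at most $(1-D/L)r$ plus an explicit constant that does not depend on any device's state. For one reliable channel, it is at most $\lceil(1-D/L)(r+KD/2)\rceil$, and this bound is attained for all $K$, $L$, $D$ and all large $r$. A two-channel example shows that these single-channel bounds can fail when $M>1$.

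**Index Terms:** Internet of things, age of information, preemption, scheduling, Markov decision process.

## I. Introduction

The age of information (AoI) [1] measures how old the latest status update at a destination is. In many Internet of Things (IoT) applications, an update occupies several packets and is useful only after all of them arrive. Losses and competing devices can make it stale on the way. The network must then choose between finishing the update and restarting with a new sample.

Zhou and Saad [2] formulate this choice, together with device scheduling, as a Markov decision process (MDP) with capped ages. Their main result [2, Theorem 1] states that an optimal action which restarts a device remains optimal as the AoI at that device increases. The threshold is defined through the unknown value function. It may be infinite, and it may depend on the joint action and on the state of every device.

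More is known for a single source. The authors in [3] establish threshold structures under random arrivals. The work closest to ours is that of Feng and Yang [4]. For one source on an erasure channel, they prove monotonicity in both the age of the update and the number of delivered symbols, and they compute the thresholds numerically. The work in [5] analyzes dropping rules based on erasure counts. In [6], optimality equations are derived for general service times, and constant thresholds are proved optimal for exponential service. The authors in [7] obtain monotone decision regions for one source with two packets and two channels. For multiple sources with unequal update sizes, [8] gives constant-factor schedulers when partly sent updates cannot be dropped, and [9] develops index policies. To our knowledge, the position of the optimal restart threshold in the model of [2] has not been determined, even for one device.

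The main contribution of this paper is to locate this threshold when ages are uncapped.

- For any number of channels, all finite thresholds of a device coincide and are non-increasing in $D$. They lie in an explicit band around $(1-D/L)r$, whose width depends on the other receiver ages (Theorem 1).
- For any number of channels and in every state, the choice between continuing and restarting a scheduled device is determined up to an additive constant (Theorem 2).
- For one channel, we give upper bounds that hold whatever the states of the other devices (Theorem 3). The bound for a reliable channel is attained exactly at large receiver ages (Theorem 4).

The main tool is a random change of time, which replaces the slots spent on an old update by blocks of mean length one that carry a new update.

Section II describes the model. Section III treats an arbitrary number of channels, and Section IV treats one channel. Section V establishes tightness, and Section VI concludes. The proofs are in the appendices.

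## II. System Model and Problem Formulation

### A. Monitoring Model

We use the model of [2] without age caps. There are $K$ devices, and slots are indexed by $t=0,1,\ldots$. An update of device $j$ has $L_j\ge2$ packets and can be generated at any time. In each slot, at most $M$ devices send one packet each. A packet of device $j$ succeeds with probability $\lambda_j\in(0,1]$, independently of everything else, and feedback is immediate.

Each device *idles*, *continues* its current update, or *restarts* with a new one. These are the actions $(0,0)$, $(1,1)$ and $(1,2)$ of [2]. We write $w=(w_j)$ for a feasible joint action, and set
$$m_j=\frac{L_j}{\lambda_j},\qquad \Lambda=\sum_{j=1}^K m_j\ge2,\qquad B=3K\Lambda^2 .$$

### B. Age of Information Model

The state of device $j$ is $(a_j,r_j,D_j)$. Here $a_j$ is the AoI at the device and $r_j$ is the AoI at the receiver ($A_{d,j}$ and $A_{r,j}$ in [2]). The counter $D_j\in\{1,\ldots,L_j\}$ is the number of remaining packets. Omitting the index, the next state is as follows.

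| Action | Success | Failure or no transmission |
|---|---|---|
| Idle | – | $(a+1,r+1,D)$ |
| Continue, $D>1$ | $(a+1,r+1,D-1)$ | $(a+1,r+1,D)$ |
| Continue, $D=1$ | $(0,a+1,L)$ | $(a+1,r+1,1)$ |
| Restart | $(1,r+1,L-1)$ | $(0,r+1,L)$ |

The ages are integers with $0\le a_j\le r_j$, a condition that the dynamics preserve. Let $g_j=r_j-a_j$ be the age reduction offered by the current update. We denote the joint state by $X$, the state in slot $t$ by $X_t$, and the cost by $c(X)=\sum_j r_j$.

### C. Problem Formulation

A policy is a causal, possibly randomized, rule for choosing actions. The objective is to minimize the average AoI,
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,c(X_t).$$

## III. Structural Properties of the Optimal Policy

### A. Properties of the Value Function

Since the state space is infinite, we use the vanishing discount method of Sennott [10]. Let $V_\alpha$ be the optimal cost with discount factor $\alpha$, and let $O$ be the state in which every device is at $(0,0,L_j)$.

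**Lemma 1.** *Along some sequence $\alpha\uparrow1$, the limits $\theta=\lim(1-\alpha)V_\alpha(O)$ and $V(X)=\lim\,[V_\alpha(X)-V_\alpha(O)]$ exist. They satisfy*
$$\theta+V(X)=\min_w J(X,w),\qquad J(X,w)=c(X)+\mathbb E[V(X_1)\mid X_0=X,w]. \tag{1}$$
*Moreover, $\theta\le2K\Lambda$, and $0\le V\le C_0\,c$ for a constant $C_0$. The minimum average AoI is $\theta$, and it is attained by every policy that always uses minimizers in (1).*

*Proof:* See Appendix A.

We fix any such limit. As in [2], an action is *optimal at $X$* if it attains the minimum in (1). A policy that uses only optimal actions is called *conserving*. The next lemma extends the monotonicity results of [2] and [4].

**Lemma 2.** *Suppose that, for each $j$, we have $r_j\le r'_j$ and at least one of the following holds:*

1. *$D'_j=L_j$;*
2. *$a'_j\ge r_j$;*
3. *$a_j\le a'_j$ and $D_j\le D'_j$.*

*Then $V(X)\le V(X')$. Also, if $D_j=L_j$, changing $w_j$ from continue to restart does not increase $J(X,w)$.*

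*Proof:* See Appendix A.

Locating a threshold requires quantitative estimates as well. Call the update held at time $0$ *initial*, and every later update *new*. An update whose last packet succeeds in slot $t-1$ is delivered at time $t$. Let $T_j$ be the first delivery time of device $j$, and let $T'_j\ge T_j$ be its first delivery time of a new update. Then
$$r_j(t)=t+a_j+g_j\mathbb 1\{t<T_j\}\ \ \text{for }t<T'_j,\qquad r_j(t)\le t\ \ \text{for }t\ge T'_j. \tag{2}$$

Once its initial state is fixed, a policy $\pi$ can be viewed as a rule acting on past actions and channel outcomes. The same rule can then be run with different initial ages, without changing the delivery times. Define
$$\Phi(X,\pi)=\sum_j\big(g_j\,\mathbb ET_j+a_j\,\mathbb ET'_j\big),$$
and call $\pi$ *proper* if every $\mathbb ET'_j$ is finite.

**Lemma 3.** *Let $\pi$ be conserving from $X$. Then $\pi$ is proper. For every $X'$ with the same packet counters as $X$, and every proper $\pi'$,*
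$$V(X')-V(X)\le\Phi(X',\pi)-\Phi(X,\pi), \tag{3}$$
$$\Phi(X,\pi)\le V(X)\le\Phi(X,\pi')+B. \tag{4}$$
*Furthermore, under $\pi$,*
$$\sum_j\mathbb ET'_j\le\theta+4K\Lambda\le6K\Lambda. \tag{5}$$

*Proof:* See Appendix B.

### B. Location of the Threshold

From now on we fix a device $k$, and write $a,r,g,D,L,\lambda,m$ for its quantities. Let $X^\circ$ be the state $X$ with device $k$ moved to $(0,r,L)$, so that its partly sent update is discarded.

With all coordinates except $a$ fixed, the threshold $\phi_w$ of [2] is the least $a$ at which $w$ is optimal, or $+\infty$ if there is none. Define
$$\psi=\min\{a\in\{0,\ldots,r\}:V(X)=V(X^\circ)\},\qquad \Gamma=\sum_{j\ne k}r_j+5K\Lambda .$$
By Lemma 2, the set defining $\psi$ contains $r$.

**Theorem 1.** *For all $K$, $M$, update sizes and success probabilities, the following hold.*

1. *An action $w$ that restarts $k$ is optimal at $X$ if and only if it is optimal at $X^\circ$ and $a\ge\psi$. Hence $\phi_w=\psi$ for every such action with $\phi_w<\infty$. Moreover, $\psi$ is non-increasing in $D$.*
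2. *The threshold satisfies*
$$-\frac DL\,\Gamma\ \le\ \psi-\Big(1-\frac DL\Big)r\ \le\ \frac D\lambda\,\Gamma+1. \tag{6}$$
3. *If $a>(1-D/L)r+D\Gamma/\lambda$, then every optimal action restarts $k$.*

*Proof:* See Appendix C.

Part 1 recovers the threshold property of [2] and removes the dependence of the finite thresholds on the joint action. Part 2 gives $\psi/r\to1-D/L$ as $r\to\infty$ with the other devices fixed. By part 3, some restart action has a finite threshold once $r>m\Gamma$.

The condition $a\ge(1-D/L)r$ can be written as $g/D\le r/L$. It compares the age reduction per packet of the old update with that of a new one, in analogy with Smith's ratio rule [11].

### C. The Sampling Decision in an Arbitrary State

The band in (6) widens with the other receiver ages. We next obtain a band of constant width by comparing the MDP with a problem that has no age dynamics. The comparison is in the spirit of fluid approximations to value functions [12].

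Let $F(X,w)$ be the infimum of $\Phi(X,\pi)$ over proper policies with first action $w$. This is a weighted completion time problem in which the ages are only fixed weights, so it is also defined for real $a\in[0,r]$. Let $w^{\rm c}$ and $w^{\rm r}$ agree on all other devices, and respectively continue and restart $k$.

**Theorem 2.** *For all $K$ and $M$, with the other coordinates fixed, the equation $F(X,w^{\rm c})=F(X,w^{\rm r})$ has a unique solution $a=\chi\in[0,r]$. If $w^{\rm r}$ is optimal at $X$, then $a\ge\chi-B$. If $w^{\rm c}$ is optimal at $X$, then*
$$a\le\chi+B\qquad\text{and}\qquad a\le r-\frac{r-B}{2\Lambda}. \tag{7}$$

*Proof:* See Appendix D.

Multiplying all ages by a common factor multiplies $\chi$ by that factor, while the error $B$ stays fixed.

## IV. IoT Monitoring System with a Single Channel

For $M=1$, a device can certify from its own state that its update may be discarded. Let
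$$\kappa=\frac K2\Big(\frac{L+1}{\lambda}-2\Big).$$

**Theorem 3.** *Let $M=1$. Whatever the states of the other devices, each of the following conditions implies $a\ge\psi$:*

- *(a) $\ \dfrac gD\le\dfrac{r-\kappa-6(1-\lambda)K\Lambda}{L}$;*
- *(b) $\ \dfrac gD\le\dfrac{\lambda(r-\kappa)}{L}$;*
- *(c) $\ \lambda_j=1$ for all $j$, and $\ \dfrac gD\le\dfrac{r-K(L-D)/2}{L}$.*

*Proof:* See Appendix E.

Since $\kappa\le K\Lambda$, condition (a) and Theorem 1 give
$$-\frac DL\Big(\sum_{j\ne k}r_j+5K\Lambda\Big)\ \le\ \psi-\Big(1-\frac DL\Big)r\ \le\ \frac DL\,7K\Lambda+1. \tag{8}$$
Thus, no state of the competing devices can raise the threshold above $(1-D/L)r$ by more than a constant. The left side shows that this slope cannot be reduced in any single-channel network. For $K=1$, the two sides of (8) become $-5D/\lambda$ and $7D/\lambda+1$.

Condition (b) has a weaker slope when $\lambda<1$. However, it uses nothing about the other devices except their number.

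## V. Tightness Results and Analysis

### A. Exact Threshold on a Reliable Channel

Condition (c) gives $\psi\le\lceil(1-D/L)(r+KD/2)\rceil$ in every reliable single-channel network. This bound is attained.

**Theorem 4.** *Let $M=1$, and let $\lambda_j=1$ and $L_j=L$ for all $j$. Suppose that every device $j\ne k$ is in state $(0,0,L)$ and that $r>3K^3L^2$. Then the action $w$ that restarts $k$ has threshold*
$$\phi_w=\psi=\Big\lceil\Big(1-\frac DL\Big)\Big(r+\frac{KD}{2}\Big)\Big\rceil .$$

*Proof:* See Appendix F.

For such $r$, this expression is therefore the exact maximum of $\psi$ over all reliable single-channel networks with $K$ devices and all states of the other devices. The maximum includes transient states, such as the one used here.

### B. The Role of the Single Channel

Let $K=3$ and $M=2$, with $L_j=2$ and $\lambda_j=1$ for all $j$, so that $B=324$. Put device $k=1$ in state $(a,r,1)$, and devices 2 and 3 in state $(0,r,2)$.

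From $X^\circ$, every $T_j$ is at least $2$. If two of them equal $2$, the third is at least $4$. Hence $\sum_jT_j\ge8$, and (4) gives $V(X^\circ)\ge8r$.

From $X$, schedule the sets $\{1,2\},\{2,3\},\{3,1\},\{1\}$ in the first four slots. Device 1 finishes its initial update in the first slot, and all other packets belong to new updates. Then $\Phi=g+4a+2r+3r=6r+3a$, so (4) gives
$$\psi\ge\tfrac23\,r-108 .$$
Since $1-D/L=1/2$, Theorem 3 does not extend to $M=2$, whatever the additive constant.

## VI. Conclusion

We have located the restart threshold of [2] for uncapped ages. With the other devices fixed, it is $(1-D/L)r+O(1)$ for any number of channels. For one channel, the same line plus a constant is an upper bound in every state. For one reliable channel, we have found the exact worst-case threshold at large receiver ages. We do not claim that the additive constants for noisy channels are optimal. The best state-independent slope for several shared channels remains open.

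## Appendix A: Proof of Lemmas 1 and 2

*Monotonicity.* Write $X\preceq X'$ for the relation in Lemma 2. Given an action at $X'$, we choose an action at $X$ that preserves $\preceq$ under common channel outcomes. If a device idles or restarts at $X'$, it does the same at $X$, and the relation is preserved. If it continues at $X'$, there are three cases. We omit the device index.

1. If $D'=L$, restart. Condition 3 holds after a success, and condition 1 holds after a failure.
2. If $a'\ge r$, idle. Condition 2 persists unless the primed system delivers. In that event its receiver age is $a'+1\ge r+1$, and condition 1 holds.
3. If $a\le a'$ and $D\le D'$, continue. If neither system delivers, or both do, the receiver ages stay ordered and condition 3 holds. If only the unprimed system delivers, its receiver age is $a+1\le a'+1\le r'+1$, and condition 2 holds.

No additional device is scheduled, so the action is feasible. Since $c(X)\le c(X')$, value iteration from zero gives $V_\alpha(X)\le V_\alpha(X')$. This passes to the limit $V$ constructed below. Applying case 1 with $X'=X$ proves the last assertion of Lemma 2.

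By condition 2, every state with all ages zero minimizes $V_\alpha$. Hence $V\ge0$, and $V=0$ at all such states.

*A bound on the average cost.* Serve the devices cyclically, each sending one new update to completion. The cycle lengths $C_n$ are i.i.d., with mean $\Lambda$ and variance at most $\sum_jm_j^2/L_j\le\Lambda^2/2$. After $i$ slots of cycle $n\ge2$, every receiver age is at most $C_{n-1}+i$. By renewal reward, the average AoI is at most $K(\Lambda^2+\frac34\Lambda^2)/\Lambda<2K\Lambda$.

For nonnegative sequences, the Abelian inequality states that
$$\limsup_{\alpha\uparrow1}\,(1-\alpha)\sum_t\alpha^tx_t\le\limsup_{n\to\infty}\frac1n\sum_{t<n}x_t. \tag{9}$$
Thus $\theta_\alpha:=(1-\alpha)V_\alpha(O)\le2K\Lambda$ for $\alpha$ near $1$.

*Passage to the limit.* Run a discount-optimal policy from $O$, and let $T=\max_jT'_j$. By (2), $c(X_t)\ge t$ for $t<T$. Since $O$ minimizes $V_\alpha$,
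$$V_\alpha(O)\ge\mathbb E\Big[\sum_{t<T}\alpha^tt+\alpha^TV_\alpha(O)\Big],\qquad\text{that is,}\qquad\mathbb E\sum_{t<T}\alpha^t(t-\theta_\alpha)\le0 .$$
With $h=\lceil2K\Lambda\rceil+1$, we have $t-\theta_\alpha\ge1-h\mathbb 1\{t<h\}$. Hence $\mathbb E\sum_{t<T}\alpha^t\le h^2$.

Now run the same rule from $((0,r_j,L_j))_j\succeq X$. By (2), this gives
$$0\le V_\alpha(X)-V_\alpha(O)\le h^2c(X).$$
A diagonal argument yields the limits $\theta$ and $V$. Each state has finitely many actions and successors, so the discounted Bellman equation converges to (1).

Since $(1-\alpha)V_\alpha(X)\to\theta$, inequality (9) shows that no policy has average AoI below $\theta$. Summing (1) along a conserving policy and using $V\ge0$ shows that it attains $\theta$. ∎

## Appendix B: Proof of Lemma 3

*Stopping times.* By (1), the process $V(X_t)+\sum_{s<t}(c(X_s)-\theta)$ is a submartingale under any policy, and a martingale under a conserving one. We have $0\le V\le C_0c$ and $c(X_t)\le c(X)+Kt$. Dominated convergence therefore gives, for every stopping time $S$ with $\mathbb ES^2<\infty$,
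$$V(X)\le\mathbb E\Big[\sum_{t<S}(c(X_t)-\theta)+V(X_S)\Big], \tag{10}$$
with equality for conserving policies.

For conserving $\pi$ and $T=\max_jT'_j$, stopping at $\min(T,n)$ gives $\mathbb E\sum_{t<\min(T,n)}(t-\theta)\le V(X)$. Since $x(x-1)/2-\theta x\ge x^2/4-(\theta+\frac12)^2$, we obtain
$$\mathbb ET^2\le4V(X)+(2\theta+1)^2. \tag{11}$$
In particular, $\pi$ is proper.

For a stopping time $\sigma$, let $S(\sigma)$ be the first time by which every device has delivered an update that is new when $\sigma$ is taken as the time origin. If $\mathbb E\sigma^2<\infty$, then (11) applied at $X_\sigma$ gives $\mathbb ES(\sigma)^2<\infty$.

*Proof of (3).* Run the rule $\pi$ from $X$ and from $X'$ with the same outcomes. The states coincide at time $T$. By (2), the expected cost difference before $T$ is $\Phi(X',\pi)-\Phi(X,\pi)$. Now apply (10).

*A lower bound.* Fix an integer $b\ge0$. At time $b$, start a second system with the current packet counters and all ages zero, and let it copy $\pi$. Its receiver ages are $\min\{r_j(t),t-b\}$, and the two systems coincide at $S(b)$. For $t\ge b$, (2) gives
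$$r_j(t)\ge g_j\mathbb 1\{t<T_j\}+(a_j+b)\mathbb 1\{t<T'_j\}+\min\{r_j(t),t-b\}.$$
For $t<b$, it gives $r_j(t)\ge g_j\mathbb 1\{t<T_j\}+a_j\mathbb 1\{t<T'_j\}$. Apply (10) to both systems up to $S(b)$. The second system starts with $V=0$, so
$$V(X)\ge\Phi(X,\pi)+b\Big(\sum_j\mathbb ET'_j-\theta-Kb\Big). \tag{12}$$
Taking $b=0$ proves the left side of (4).

At a state with all ages zero, $b=1$ gives $\sum_j\mathbb ET'_j\le\theta+K$. Applying (3) at such a state shows that every state $X$ satisfies
$$V(X)\le(\theta+K)\max_jr_j. \tag{13}$$

*An upper bound.* We compress the proper policy $\pi'$ by running an internal copy of it. Call a transmission of device $j$ in the copy *needed* if it belongs to the initial update, or if fewer than $L_j$ packets of new updates of $j$ have succeeded so far in total.

The compressed policy $\tilde\pi$ makes only the needed transmissions, and uses all those of $j$ that concern new updates for a single new update. It simulates the other outcomes with private coins and skips slots that contain no needed transmission. It has the same first action as $\pi'$ whenever that action schedules a device. No $T_j$ or $T'_j$ increases, so $\Phi(X,\tilde\pi)\le\Phi(X,\pi')$.

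Let $H=\max_jT'_j$ under $\tilde\pi$. Every slot before $H$ contains a needed transmission, and device $j$ needs at most $2L_j$ successes. Thus $H$ is bounded by a sum of independent negative binomial variables with total mean $2\Lambda$ and total variance at most $\sum_j2m_j^2/L_j\le\Lambda^2$. Consequently,
$$\mathbb EH\le2\Lambda,\qquad\mathbb EH^2\le5\Lambda^2. \tag{14}$$
At time $H$, all receiver ages are at most $H$. By (2), (10) and (13),
$$V(X)\le\Phi(X,\pi')+\mathbb E\Big[\tfrac K2H(H-1)-\theta H+(\theta+K)H\Big]=\Phi(X,\pi')+\tfrac K2\mathbb E[H(H+1)].$$
By (14), the last term is at most $B$. This proves (4).

Finally, take $\pi'=\pi$ in (4) and $b=\lceil2\Lambda\rceil$ in (12). Then $\sum_j\mathbb ET'_j-\theta\le Kb+B/b\le4K\Lambda$, which is (5). ∎

## Appendix C: Proof of Theorem 1

*Part 1.* By Lemma 2, $V(X)$ is non-decreasing in $a$ and $D$, and $V(X)\le V(X^\circ)$. Hence $V(X)=V(X^\circ)$ exactly when $a\ge\psi$, and $\psi$ is non-increasing in $D$. If $w$ restarts $k$, then
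$$J(X,w)=J(X^\circ,w)\ge\theta+V(X^\circ)\ge\theta+V(X).$$
The action $w$ is optimal at $X$ if and only if both inequalities are equalities.

*The lower bound in (6).* Let $\tau_d$ be the number of attempts that device $k$ needs for $d\le L$ successes. Then
$$\mathbb E\tau_d=\frac d\lambda,\qquad\mathbb E[\tau_d(\tau_d-1)]=\Big(\frac{d+1}\lambda-2\Big)\frac d\lambda\le2\Lambda\,\frac d\lambda. \tag{15}$$
If no delivery occurs before time $\tau_d$, the first $\tau_d$ slots cost $\tau_dc(X)+\frac K2\tau_d(\tau_d-1)$. By (15),
$$\mathbb E\Big[\tau_dc(X)+\tfrac K2\tau_d(\tau_d-1)-\theta\tau_d+(\theta+4K\Lambda)\tau_d\Big]\le\frac d\lambda(r+\Gamma). \tag{16}$$

From $X$, let $k$ finish its update while all other devices idle. Call the resulting state $X'$. In it, device $k$ is at $(0,a+\tau_D,L)$, and all other ages have grown by $\tau_D$.

Under a conserving policy from $X^\circ$, Wald's identity gives $\mathbb ET_k\ge m$. Thus (3) and (5) imply
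$$V(X')\le V(X^\circ)+(\theta+4K\Lambda)\tau_D-gm .$$
With (10) and (16), this gives
$$V(X)-V(X^\circ)\le\frac{D(r+\Gamma)-gL}{\lambda}.$$
The left side vanishes at $a=\psi$, which proves the lower bound.

*Part 3.* Suppose that some optimal action does not restart $k$, and let $\pi$ be a conserving policy that begins with it. We bound $g\,\mathbb ET_k+a\,\mathbb ET'_k$ under $\pi$ in two ways.

For the upper bound, consider instead restarting $k$ and delivering the new update while all other devices idle. This takes $\tau_L$ slots and leaves $k$ with receiver age at most $\tau_L$. By condition 2 of Lemma 2, replacing the resulting state of $k$ by $(\tau_L,\tau_L,D)$ does not decrease $V$. By (3) and (5) at $X$, the value after this replacement is at most
$$V(X)+(\theta+4K\Lambda)\tau_L-g\,\mathbb ET_k-a\,\mathbb ET'_k .$$
Then (10) and (16) give
$$g\,\mathbb ET_k+a\,\mathbb ET'_k\le m(r+\Gamma). \tag{17}$$

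For the lower bound, let $\sigma$ be the first $t$ such that, under $\pi$, either the initial update of $k$ has been delivered by time $t$ or $k$ restarts in slot $t$. Then $\sigma\ge1$. Let $\mathcal C$ be the event that the initial update is delivered, and let $q=\Pr(\mathcal C)$. On every path,
$$gT_k+aT'_k=r\sigma+(r-g\mathbb 1_{\mathcal C})(T'_k-\sigma).$$
A new update needs $L$ successes from slot $\sigma$ on, so $T'_k-\sigma$ has conditional mean at least $m$ given the history at $\sigma$. The event $\mathcal C$ needs $D$ successes before $\sigma$, so $qD\le\lambda\,\mathbb E\sigma$. Therefore
$$g\,\mathbb ET_k+a\,\mathbb ET'_k\ge r\,\mathbb E\sigma+m(r-qg)\ge mr+\Big(r-\frac{gL}D\Big)\mathbb E\sigma .$$
The hypothesis of part 3 is equivalent to $r-gL/D>m\Gamma$, and this contradicts (17).

Parts 1 and 3, together with $\psi\le r$, give the upper bound in (6). ∎

## Appendix D: Proof of Theorem 2

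Let $\pi$ be a proper policy that begins with $w^{\rm c}$. Define $\hat\pi$ to follow the same schedule, driven by the same outcomes, except that it restarts $k$ in slot $0$ and uses the later slots of $k$ to finish that update.

The policy $\hat\pi$ delivers a new update of $k$ at the attempt $A_1$ that gives the $L$-th success. The policy $\pi$ cannot do so before the attempt $A_2$ that gives the $L$-th success after the first attempt. We have $A_2\ge A_1$ and $\mathbb E[A_2-A_1]=1$. Since attempts occupy distinct slots, $\hat\pi$ reduces $\mathbb ET'_k$ by at least $1$. Thus
$$\Phi(X,\hat\pi)\le\Phi(X,\pi)-r+g\,\mathbb E_\pi[T'_k-T_k]. \tag{18}$$

Let $f(a)=F(X,w^{\rm c})-F(X,w^{\rm r})$ for $a\in[0,r]$. The second term does not depend on $a$, because $T_k=T'_k$ after a restart. The first term is a finite-valued infimum of affine functions. Hence $f$ is concave and upper semicontinuous on $[0,r]$, and therefore continuous.

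By (18), $f(r)\ge r$. We also have $f(0)\le0$. Indeed, given a policy that begins with $w^{\rm r}$, use its slots for $k$ to finish the initial update, and send a new update of $k$ after the other devices have delivered theirs. This does not increase $T_k$, and $T'_k$ has weight zero when $a=0$.

If $r=0$, take $\chi=0$. Otherwise $f$ has a zero $\chi<r$, and concavity gives
$$f(a)\ge a-\chi\ \ \text{for }a\ge\chi,\qquad f(a)\le a-\chi\ \ \text{for }a\le\chi .$$
In particular, the zero is unique.

If $w^{\rm c}$ is optimal, then (4) gives $F(X,w^{\rm c})\le V(X)\le F(X,w^{\rm r})+B$. Hence $f(a)\le B$ and $a\le\chi+B$. Exchanging the two actions shows that $a\ge\chi-B$ when $w^{\rm r}$ is optimal.

For the second bound in (7), take a conserving policy that begins with $w^{\rm c}$ and compress it as in Appendix B. The compressed policy has $\Phi\le V(X)$ and, by (14), $\mathbb ET'_k\le2\Lambda$. Applying (18) to it, and then (4), gives
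$$V(X)\le V(X)-r+2\Lambda g+B,$$
which is the required bound. ∎

## Appendix E: Proof of Theorem 3

If $D=L$, then $\psi=0$ by Lemma 2. So let $D<L$. It suffices to show that $V(X^\circ)\le V(X)$.

*Step 1: The virtual system.* Start a virtual system at $X$ under a deterministic stationary conserving policy that never continues $k$ when its counter equals $L$. Such a policy exists by Lemma 2. Let $\mathcal F_t$ be the virtual history at the start of slot $t$, and let $\mathcal F_\infty$ be the whole virtual path.

Define $\sigma$ and $\mathcal C$ as in Appendix C, now allowing $\sigma=0$. Call slot $t$ *old* if $t<\sigma$ and $k$ transmits in it. Since $M=1$, no other device transmits in an old slot. The first transmission of $k$ from $\sigma$ on is a restart, and
$$\mathbb E[T'_k-\sigma\mid\mathcal F_\sigma]\ge m. \tag{19}$$
Since $\sigma\le T'_k$, the time $S=S(\sigma)$ has a finite second moment.

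*Step 2: The real system.* Start the real system at $X^\circ$, and let it simulate the virtual one. Virtual slot $t$ corresponds to a block of $y_t\ge0$ real slots.

- If $t$ is not old, then $y_t=1$. The real system takes the virtual action and passes the outcome to the simulation.
- If $t$ is old, its virtual outcome $\xi_t\in\{0,1\}$ is drawn from a private Bernoulli$(\lambda)$ coin. During the block, only $k$ may transmit, and only packets of a new update.

The block lengths are specified in Steps 4 and 5. In each case, the old blocks have total length at most $\sigma+\tau_L$. Let $\mathcal R$ be the event that the real system delivers a new update of $k$ during these blocks.

*Step 3: Comparison of costs.* Put $\eta_t=y_t-1$ for $t\ge0$, and $\eta_t=0$ for $t<0$. Then $u(t)=t+\sum_{s<t}\eta_s$ is the real time that corresponds to virtual time $t$.

Let $z_j(t)=t-r_j(t)$ be the generation time of the update of $j$ held by the virtual receiver. For $j\ne k$, the real receiver holds, throughout block $t$, an update generated at time $u(z_j(t))$. The real age of $j$, summed over that block, is therefore
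$$y_t\Big(r_j(t)+\sum_{z_j(t)\le s<t}\eta_s\Big)+\frac{y_t(y_t-1)}2. \tag{20}$$

For $j=k$, expression (20) is an upper bound when $t<\sigma$, and it is exact when $t\ge T'_k$. When $\sigma\le t<T'_k$, we have $y_t=1$ and $z_k(t)=-r+g\mathbb 1_{\mathcal C}$, while the real generation time is at least $-r+r\mathbb 1_{\mathcal R}$. In these slots, (20) becomes an upper bound after adding $g\mathbb 1_{\mathcal C}-r\mathbb 1_{\mathcal R}$.

At time $S$, all generation times are at least $\sigma$, and $\eta_t=0$ for $t\ge\sigma$. Hence the real state at time $u(S)$ equals $X_S$. Define
$$\nu(s,t)=\#\{j:z_j(t)\le s\},\qquad Q_s=\sum_{t>s}\nu(s,t).$$
For old $s$, we have $\nu(s,t)=0$ when $t\ge S$. Apply (10) to both systems, and sum (20) over $j$ and $t<S$. This gives
$$V(X^\circ)-V(X)\le\mathbb E[I_1+I_2+I_3], \tag{21}$$
where
$$I_1=\sum_t\eta_t\big(c(X_t)-\theta+Q_t\big),$$
$$I_2=\sum_{s<t}\nu(s,t)\,\eta_s\eta_t+\frac K2\sum_ty_t(y_t-1),$$
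$$I_3=(T'_k-\sigma)\big(g\mathbb 1_{\mathcal C}-r\mathbb 1_{\mathcal R}\big).$$
All sums are absolutely integrable, because $S$ and $\tau_L$ have finite second moments.

Device $j$ stops contributing to $Q_t$ once it delivers an update that is new relative to time $t+1$. Applying (5) at $X_{t+1}$ thus gives
$$\mathbb E[Q_t\mid\mathcal F_{t+1}]\le6K\Lambda. \tag{22}$$

*Step 4: Conditions (a) and (b).* We mark some of the old slots.

- Under (a), mark the old slots with $\xi_t=1$. Set $p=1/L$ and $\kappa'=\kappa+6(1-\lambda)K\Lambda$.
- Under (b), mark the first $D$ old slots, or all of them if there are fewer. Set $p=\lambda/L$ and $\kappa'=\kappa$.

Let $n$ be the number of marked slots. Then $n\le D$, with equality on $\mathcal C$. In both cases, the hypothesis reads $g\le Dp(r-\kappa')$. In particular, $r\ge\kappa'$.

Draw an independent index $U$ that takes each of the values $1,\ldots,D$ with probability $p$, and is infinite otherwise. At the $U$-th marked slot, if there is one, the real system restarts $k$ and transmits until the new update is delivered. The length $\tau_L$ of this block is independent of $U$ and $\mathcal F_\infty$.

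All other marked slots have $y_t=0$. An unmarked old slot has $y_t=0$ under (a), and becomes one idle slot under (b). It follows that $\Pr(\mathcal R\mid\mathcal F_\infty)=np$ and, for old $t$,
$$\mathbb E[y_t\mid\mathcal F_\infty]=\begin{cases}\xi_t/\lambda&\text{under (a)},\\1&\text{under (b)}.\end{cases} \tag{23}$$
In both cases, $\mathbb E[y_t\mid\mathcal F_t]=1$.

We now bound the three terms in (21). Under (b), equation (23) gives $\mathbb EI_1=0$. Under (a), the terms $\eta_t(c(X_t)-\theta)$ have mean zero, and $(\xi_t/\lambda-1)Q_t\le\xi_tQ_t(1-\lambda)/\lambda$. By (22), both cases satisfy
$$\mathbb EI_1\le(\kappa'-\kappa)\,pm\,\mathbb En .$$

The first sum in $I_2$ involves only pairs of old slots under (a), and only pairs of marked slots under (b). For such a pair, $y_sy_t=0$, so
$$\eta_s\eta_t=1-y_s-y_t\le1-y_t .$$
Both $\nu(s,t)\ge0$ and the event that $(s,t)$ is such a pair are $\mathcal F_t$-measurable. Hence this sum has non-positive mean. By (15),
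$$\mathbb EI_2\le\frac K2\,\mathbb E[\tau_L(\tau_L-1)]\Pr(\mathcal R)=\kappa\,pm\,\mathbb En .$$

Finally, $g\mathbb 1_{\mathcal C}\le np(r-\kappa')$ on every path. Conditioning on $\mathcal F_\infty$ and then using (19), we get
$$\mathbb EI_3\le-\kappa'p\,\mathbb E[n(T'_k-\sigma)]\le-\kappa'pm\,\mathbb En .$$
The three bounds add to zero, as required.

*Step 5: Condition (c).* The virtual path is now deterministic. If $\mathcal C$ fails, replace each old slot by one idle slot. Then $I_1=I_2=I_3=0$.

Otherwise there are exactly $D$ old slots. With probability $1-D/L$, give all of them length zero. With probability $D/L$, give a uniformly chosen one length $L-D+1$ and the others length one, and send a new update in these $L$ real slots.

Then $\mathbb E\eta_t=0$, so $\mathbb EI_1=0$. For distinct old slots,
$$\mathbb E[\eta_s\eta_t]=\frac DL\Big(1+\frac{2(L-D)}D\Big)-1=\frac{L-D}L\ge0 .$$
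We may therefore replace $\nu(s,t)$ by its upper bound $K$. Since $y_t(y_t-1)=\eta_t^2+\eta_t$,
$$\mathbb EI_2\le\frac K2\operatorname{Var}\Big(\sum_{t\text{ old}}y_t\Big)=\frac K2D(L-D).$$
By (c), $g-rD/L\le-KD(L-D)/(2L)$. Also, $T'_k-\sigma\ge L$ and $\Pr(\mathcal R)=D/L$. Hence $\mathbb EI_3\le-KD(L-D)/2$, and the right side of (21) is non-positive. ∎

## Appendix F: Proof of Theorem 4

*Optimality of round robin.* Let $Z$ be a state with $r_j=L$ and $D_j=L$ for all $j$. We show that round robin, in any fixed order, with new updates and no idling, is discount-optimal from $Z$. Related optimality results for serving the oldest source appear in [13] and [14]. We give a proof because our policies may interleave and drop updates.

For $s>-L$, let $N(s,t)$ count the devices whose update at the receiver at time $t$ was generated at time $s$ or later. Each such device has sent a complete update within the slots $[s,t)$. Moreover,
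$$c(X_t)=\sum_{\ell=0}^{t+L-1}\big(K-N(t-\ell,t)\big).$$
It therefore suffices to show that round robin maximizes $\sum_{s>-L}\alpha^sN(s,s+\ell)$ for each $\ell\ge L$. Shorter windows contain no complete update.

Write $\ell=qL+\rho$, with $q\ge1$ and $0\le\rho<L$. For an arbitrary schedule, retain only the delivered updates whose packets span at most $\ell$ slots. Let $P(t)$ count their packets sent before time $t$. Split these packets, in time order, into groups of $L$, and let $h_i\ge(i-1)L$ be the first slot of group $i$.

A retained update begun before $s$ is delivered by time $s+\ell$. Hence the number of updates sent within $[s,s+\ell)$ is the number of retained updates delivered by $s+\ell$ minus the number begun before $s$. This is at most
$$\lfloor P(s+\ell)/L\rfloor-\lceil P(s)/L\rceil,$$
and so at most the number of groups contained in the window. The window contains at most $q$ groups, and it contains $q$ only if some $h_i$ lies in $[s,s+\rho]$. Thus
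$$N(s,s+\ell)\le\min\{K,q-1\}+\mathbb 1\{q\le K\}\sum_i\mathbb 1\{h_i-\rho\le s\le h_i\}.$$
The discounted sum of the right side is largest when $h_i=(i-1)L$ for all $i$. Round robin has these values and attains equality for every $s>-L$. This proves the claim.

Each action on the round robin path thus attains the minimum in the discounted Bellman equation for every $\alpha$, and hence in (1). So round robin is conserving from $Z$, and
$$\theta=K\Big(L+\frac{KL-1}2\Big). \tag{24}$$

*The value at $X^\circ$.* At $X^\circ$, we have $\Phi=r\,\mathbb ET_k$. By (4), a deterministic conserving policy satisfies $rT_k\le rL+B$. Since $r>3K^3L^2=B$, it follows that $T_k=L$.

Thus $k$ transmits in each of the first $L$ slots. Restarting $k$ is optimal at $X^\circ$, because continuing and restarting have the same effect there. After $L$ slots, the system is in the state $Z$ with device $k$ at $(0,L,L)$ and the others at $(L,L,L)$. Therefore
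$$V(X^\circ)=rL+K\binom L2-\theta L+V(Z).$$

*The value at $X$.* Let $k$ finish its initial update and then send a new one. After $D+L$ slots, the system is in the state $Z'$ with device $k$ at $(0,L,L)$ and the others at $(L+D,L+D,L)$. By (10),
$$V(X)\le rD+aL+K\binom{D+L}2-\theta(D+L)+V(Z').$$
Apply (3) at $Z$, using the round robin order that serves $k$ last. This gives $V(Z')\le V(Z)+DL\binom K2$. Substituting (24), we obtain
$$V(X)-V(X^\circ)\le aL-(L-D)\Big(r+\frac{KD}2\Big).$$

Hence $V(X)<V(X^\circ)$ whenever $a<(1-D/L)(r+KD/2)$. Theorem 3(c) gives the matching upper bound on $\psi$, and part 1 of Theorem 1 gives $\phi_w=\psi$. ∎
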